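# TOP HOMOLOGY OF THE PATH COMPLEX OF A GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simple paths of a graph $G$ form a path complex $P_G$, which has been proposed as a domain for molecular learning. Its homology vanishes above degree $n-1$, where $n$ is the number of vertices. We ask which graphs have homology in this top degree. For every $K_5$-free graph with $n\ge 9$ we give an explicit basis, indexed by spanning chains of 4-cliques. We deduce that deciding nonvanishing is NP-hard, and that for large $n$ the exact minimum degree forcing top homology is $\lceil(3n-1)/4\rceil$. In the random graph $G(n,p)$, top homology appears sharply at $p_*=(2e^2/n^2)^{1/5}$. Above the threshold, while $p=o(1)$, its dimension is $(p/p_*)^{5n/2}e^{o(n)}$. All results hold over every field.

## 1 INTRODUCTION

Higher-order graph networks lift a graph to a complex and pass messages between its cells. The homology of the complex is one measure of what the lift adds. Path Complex Message Passing (PCMP) (Anonymous, n.d.) uses the complex $P_G$ of all simple paths, each identified with its reverse. That paper proves that $H_*(P_G)$ is unchanged when a leaf is added or removed. It does not consider how high the homology can go.

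The question arises because the paths are simple. Ordinary path homology allows repeated vertices, so the number of vertices does not bound the degrees of its chains. Here the complex stops at the Hamiltonian paths, and $H_{n-1}(P_G)\neq0$ is a homological strengthening of having a Hamiltonian path. It is natural to ask for its Dirac theorem and its random threshold. The obstacle is that a cycle may involve cancellation among factorially many paths, so it is not evident that any particular subgraph must be present.

We show that this cancellation obeys rigid local rules. Our contributions are as follows:

1. We bound the top Betti number of every graph by a weighted count of Hamiltonian paths (Theorem 3.3).
2. We compute it exactly for $K_5$-free graphs (Theorem 3.5).
3. We find the exact minimum degree threshold, the sharp random threshold, and the growth rate above the latter (Theorems 3.6 and 3.7).

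## 2 RELATED WORK

**Homology of Simple Paths** Path homology is due to Grigor'yan et al. (2012). Its version for ordered simple paths is the *regular path homology* studied by Caputi & Menara (2025). They compute it for complete graphs, where it is the homology of the complex of injective words of Farmer (1979). Its chain groups are the diagonal Eulerian magnitude homology groups. Giusti & Menara (2024) give vanishing thresholds for these groups in random graphs in fixed degree, and Menara & Manzoni (2024) study the cost of computing them. Chaplin (2022) treats the first path homology of random digraphs. We know of no earlier threshold or structure theorem for the top homology of general graphs.

**Complexes of Injective Words** Top cycles of Farmer's complex correspond to multilinear proper polynomials (Drensky, 2000), and products of commutators are the standard examples. We claim no novelty for this description. Chachólski et al. (2020) study subcomplexes generated by sets of permutations, and Elizalde et al. (2026) study pattern-avoiding ones. Our subject is the restriction that all the permutations be paths of one graph.

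**Spanning Subgraphs** Minimum degree conditions for powers of Hamiltonian paths and cycles are due to Fan & Kierstead (1996) and Komlós et al. (1998). Extending Kahn et al. (2021), Espuny Díaz & Person (2023) showed that spanning cycles of edge-overlapping 4-cliques have threshold $\Theta(n^{-2/5})$. Zhukovskii (2025) found sharp constants for squared cycles and many other regular graphs. His hypotheses exclude our chains, which have exponentially many automorphisms. Appendix C.2 supplies the existence statement we need, using his idea of pinning parts of a copy and redistributing long overlaps.

## 3 TOP HOMOLOGY OF PATH COMPLEXES

### 3.1 A General Bound

Let $G=(V,E)$ be a simple graph with $n\ge4$ vertices, and fix any field. Let $\mathcal A_k$ be spanned by the paths $v_0\cdots v_k$ of $G$ with distinct vertices. With the usual alternating boundary $\partial$, put $\Omega_k=\{c\in\mathcal A_k:\partial c\in\mathcal A_{k-1}\}$.

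PCMP identifies a path with its reverse. We do so with the sign that commutes with $\partial$:
$$v_0\cdots v_k=(-1)^{k(k+1)/2}\,v_k\cdots v_0 .$$

**Definition 3.1** (Top Betti number). Let $\beta(G)=\dim H_{n-1}(P_G)$, the dimension of the homology of $\Omega_*$ in degree $n-1$ with this identification. Let $\vec\beta(G)$ be the same dimension without it.

**Definition 3.2** (Windows). A *word* $w=w_1\cdots w_n$ is an ordering of $V$. It is a *squared path* if letters at distance at most two are adjacent in $G$. For $1\le i\le n-3$, *window* $i$ is $w_iw_{i+1}w_{i+2}w_{i+3}$. It is *closed* if $w_iw_{i+3}\in E$ and *open* otherwise. A squared path is *admissible* if no two consecutive windows are open. Let $r(w)$ be its number of open windows.

**Theorem 3.3.** *Every graph satisfies*
$$\beta(G)\le\vec\beta(G)\le\sum_{w\text{ admissible}}2^{-r(w)}.$$
*In particular, $\vec\beta(G)>0$ implies $|E|\ge 5n/2-5$.*

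### 3.2 Graphs Without a 5-Clique

**Definition 3.4** (Chain and necklace). A *chain* is a sequence $B=(B_1,\dots,B_m)$ of $m\ge2$ disjoint vertex pairs, called *blocks*, such that each $B_i\cup B_{i+1}$ is a clique. It is *cyclic* if $B_m\cup B_1$ is also a clique. A *necklace* $(x,B)$ is a chain with a further vertex $x$ adjacent to all of $B_1\cup B_m$.

Let $c(G)$, $c^\circ(G)$ and $\nu(G)$ count the spanning chains, spanning cyclic chains and spanning necklaces, all as sequences.

**Theorem 3.5.** *If $G$ is $K_5$-free and $n\ge9$, then*
$$\vec\beta(G)=2\beta(G)=\begin{cases}c(G)+c^\circ(G)&n\text{ even},\\ \nu(G)&n\text{ odd}.\end{cases}$$

### 3.3 Thresholds

Both theorems below hold for $\beta$ and for $\vec\beta$.

**Theorem 3.6.** *For all sufficiently large $n$, every $n$-vertex graph with minimum degree at least $\lceil(3n-1)/4\rceil$ has $\beta>0$. Some $n$-vertex graph with minimum degree one less has $\beta=0$.*

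**Theorem 3.7.** *Fix $\varepsilon>0$ and let $p_*=(2e^2/n^2)^{1/5}$. With high probability (whp), $G=G(n,p)$ satisfies:*

1. *$\beta(G)=0$, if $p\le(1-\varepsilon)p_*$;*
2. *$\beta(G)^{1/n}=(1+o(1))(p/p_*)^{5/2}$, if $(1+\varepsilon)p_*\le p=o(1)$.*

Theorem 3.3 is proved in Appendix A, Theorems 3.5 and 3.6 in Appendix B, and Theorem 3.7 in Appendix C.

## 4 CONSEQUENCES AND EXAMPLES

**Chain Group Versus Homology** The group $\Omega_{n-1}$ is spanned by the squared paths (Appendix A.2). Table 1 shows that homology appears strictly later.

Table 1: When the top degree is reached. The last two entries of the first row come from Fan & Kierstead (1996) and Zhukovskii (2025).

| Property | Fewest edges | Minimum degree forcing it | Threshold in $G(n,p)$ |
|---|---|---|---|
| $\Omega_{n-1}\ne0$ | $2n-3$ | $(2n-1)/3$ | $(e/n)^{1/2}$ |
| $H_{n-1}\ne0$ | $5n/2-O(1)$ | $(3n-1)/4$ | $(2e^2/n^2)^{1/5}$ |

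**Bounded Valence** By Theorem 3.3, a bond graph with maximum degree four and more than ten atoms has no top homology. Degree five suffices for arbitrarily large $n$, as a chain shows.

**Complexity** Let $F[K_2]$ be obtained from $F$ by replacing each vertex with two adjacent twins.

**Corollary 4.1.** *If $F$ is triangle-free with $m\ge5$ vertices, then*
$$\beta(F[K_2])=\#\{\text{Hamiltonian paths of }F\}+m\cdot\#\{\text{Hamiltonian cycles of }F\},$$
*where both are counted as subgraphs. On $K_5$-free graphs, deciding $\beta>0$ is NP-complete and computing $\beta$ is #P-hard.*

**Cycles Without Chains** The hypothesis of Theorem 3.5 cannot be dropped, even for nonvanishing.

**Proposition 4.2.** *If $4\mid m$, the join of $K_{2m}$ with $m$ independent vertices has $\beta>0$ but no spanning chain.*

## 5 CONCLUSION

Chains of 4-cliques account for all top homology of $K_5$-free graphs. In general there are other cycles, but they change neither the random threshold nor the exponential growth rate for $p=o(1)$. We leave open a characterization for all graphs, the growth rate for constant $p$, and the thresholds in degree $n-2$.

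## REFERENCES

Anonymous. Path complex message passing for molecular property prediction. Manuscript under review, n.d.

L. Caputi and G. Menara. Eulerian magnitude homology: diagonality, injective words, and regular path homology. arXiv:2503.06722, 2025.

W. Chachólski, R. Levi, and R. Meshulam. On the topology of complexes of injective words. *J. Appl. Comput. Topol.*, 2020.

T. Chaplin. First Betti number of the path homology of random directed graphs. *J. Appl. Comput. Topol.*, 2022.

V. Drensky. *Free Algebras and PI-Algebras*. Springer, 2000.

S. Elizalde, P. Hanlon, and P. Hersh. Complexes of pattern-avoiding injective words. arXiv:2610.07303, 2026.

A. Espuny Díaz and Y. Person. Spanning $F$-cycles in random graphs. *Combin. Probab. Comput.*, 2023.

G. Fan and H. A. Kierstead. Hamiltonian square-paths. *J. Combin. Theory Ser. B*, 1996.

F. D. Farmer. Cellular homology for posets. *Math. Japon.*, 1979.

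K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.

C. Giusti and G. Menara. Eulerian magnitude homology: subgraph structure and random graphs. arXiv:2403.09248, 2024.

A. Grigor'yan, Y. Lin, Y. Muranov, and S.-T. Yau. Homologies of path complexes and digraphs. arXiv:1207.2834, 2012.

J. Kahn, B. Narayanan, and J. Park. The threshold for the square of a Hamilton cycle. *Proc. Amer. Math. Soc.*, 2021.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

J. Komlós, G. N. Sárközy, and E. Szemerédi. Proof of the Seymour conjecture for large graphs. *Ann. Comb.*, 1998.

G. Menara and L. Manzoni. Computing eulerian magnitude homology. arXiv:2410.10376, 2024.

E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

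L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.

M. Zhukovskii. Sharp thresholds for spanning regular subgraphs. arXiv:2502.14794, 2025.

## A TOP CYCLES OF GENERAL GRAPHS

### A.1 Cycles as Polynomials

Let $s_jw$ be the word $w$ with positions $j,j+1$ swapped. Given $a\in V$ and an ordering $u$ of $V\setminus\{a\}$, let $u^{(i)}$ be the word obtained by inserting $a$ at position $i$.

Let $Z(G)$ be the space of functions $f$ on words that are supported on Hamiltonian paths and satisfy
$$\sum_{i=1}^n f(u^{(i)})=0\quad\text{for all }a,u.\tag{1}$$
We identify $f$ with the noncommutative polynomial $\sum f(w)w$. Then (1) says that $f$ vanishes when any one letter is set to $1$. Let $f^*$ be $f$ with all words reversed.

**Lemma A.1.** *We have $\vec\beta(G)=\dim Z(G)$ and $\beta(G)=\dim\{f\in Z(G):f^*=f\}$.*

*Proof.* Since $\mathcal A_n=0$, top homology is the kernel of $\partial$ on $\mathcal A_{n-1}$. Order $V$ and send $f$ to $\sum\operatorname{sgn}(w)f(w)w$. As $\operatorname{sgn}(u^{(i)})=(-1)^{i-1}\operatorname{sgn}(u^{(1)})$, the coefficient of $u$ in the boundary is the sum (1), up to sign.

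Reversing a word multiplies its sign by $(-1)^{n(n-1)/2}$, so signed reversal $\tau$ corresponds to $f\mapsto f^*$. No sequence of two or more distinct letters is its own reverse. Hence $1+\tau$ identifies coinvariants with invariants in degrees $n-1$ and $n-2$, compatibly with $\partial$, over any field. □

### A.2 Local Rules

**Lemma A.2.** *Let $f\in Z(G)$.*

1. *Every word in the support of $f$ is a squared path.*
2. *If window $i$ of a word $w$ is open, then $f(s_{i+1}w)=-f(w)$.*
3. *Every word in the support of $f$ is admissible.*

*Proof.* For (1), suppose $w_iw_{i+2}\notin E$ and delete $w_{i+1}$. Any other reinsertion leaves $w_i,w_{i+2}$ consecutive, so equation (1) reads $f(w)=0$.

For (2), delete $w_{i+1}$. By part (1), a reinsertion in the support must lie between $w_i$ and $w_{i+3}$. The two possibilities are $w$ and $s_{i+1}w$.

For (3), let $f(w)\ne0$ with window $i$ open. Then $s_{i+1}w$ is a squared path. It puts $w_{i+2}$ at distance two from $w_{i-1}$, and $w_{i+1}$ at distance two from $w_{i+4}$. So windows $i\pm1$ of $w$ are closed when they exist. □

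The argument for (1) uses only faces that are not paths. Since all faces of a squared path are paths, $\Omega_{n-1}$ is spanned by the squared paths.

*Proof of Theorem 3.3.* Form a graph on the union of the supports of all $f\in Z(G)$ by joining $w$ to $s_{i+1}w$ whenever window $i$ is open. By Lemma A.2, the degree of $w$ is $r(w)$, and one value determines $f$ on a component. So $\dim Z(G)$ is at most the number of components.

Recording inversion sets embeds this graph in a hypercube. Every nonempty subgraph $K$ of a hypercube satisfies $\sum_{w\in K}2^{-\deg w}\ge1$. This is clear for one vertex. Otherwise split $K$ into two nonempty parts along a coordinate. Each vertex has at most one neighbor across the split, so by induction each part contributes at least $1/2$. Summing over components proves the bound.

An admissible word has $r\le(n-2)/2$ and exhibits $3n-6-r$ edges. □

### A.3 Constructing Cycles

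Write $[a,b]=ab-ba$. For a chain with blocks $B_i=\{a_i<b_i\}$, put
$$z_i=[a_i,b_i],\qquad z_B=z_1\cdots z_m.$$
The following polynomials are supported on Hamiltonian paths and vanish when any letter is set to $1$:

- $z_B$, for a spanning chain $B$;
- $[a_1,[b_1,z_2\cdots z_m]]$, for a spanning cyclic chain $B$;
- $[x,z_B]$, for a spanning necklace $(x,B)$.

Call these the *standard cycles*. When $m\ge3$, reversal permutes them up to sign, without fixed points.

The $z_B$ have disjoint supports, and so do the $[x,z_B]$ for fixed $x$. Taking the sums $f+f^*$, we get for every graph with $n\ge6$
$$\beta(G)\ge c(G)/2,\qquad \beta(G)\ge\nu(G)/(2n).\tag{2}$$

*Proof of Proposition 4.2.* Split $K_{2m}$ into blocks with commutators $z_1,\dots,z_m$. Let $x_1,\dots,x_m$ be the independent vertices, and put $x_0=1$ in the Capelli polynomial
$$f=\sum_{\pi\in\mathrm{Sym}\{0,\dots,m\}}\operatorname{sgn}(\pi)\,x_{\pi(0)}z_1x_{\pi(1)}\cdots z_mx_{\pi(m)}.$$
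Its words are distinct Hamiltonian paths. Setting a clique letter to $1$ kills some $z_i$, and setting $x_i=1$ kills $f$ by alternation. The supports of $f$ and $f^*$ are disjoint, so $\beta>0$.

A spanning chain would partition the graph into $3m/4$ cliques, which cannot cover $m$ independent vertices. □

## B GRAPHS WITHOUT A 5-CLIQUE

### B.1 Types of Words

In this subsection $G$ is $K_5$-free, $n\ge9$, and $f\in Z(G)$.

A squared path has *type* $\epsilon\in\{0,1\}$ if all its windows $i\equiv\epsilon\pmod2$ are closed, and hence are cliques. The swaps $s_j$ with $j\equiv\epsilon$ preserve type $\epsilon$. A word is *typed* if it has a type, and *pure* if it has exactly one.

We repeatedly use the following observation.

**(O)** If window $j$ of a squared path $w$ is closed and $j+4\le n$, then window $j+1$ is open in $w$ or in $s_jw$. Symmetrically, if window $j-2$ is closed and $j\ge4$, then window $j-3$ is open in $w$ or in $s_jw$.

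Indeed, in the first case $w_j,\dots,w_{j+4}$ would otherwise be a 5-clique.

**Lemma B.1.** *Every word in the support of $f$ is typed.*

*Proof.* A support word without open windows has both types. Suppose window $i$ of $w$ is open. Both $w$ and $s_{i+1}w$ lie in the support. If window $i+2$ exists, it is open in one of them, by admissibility and (O). The same holds for window $i-2$.

Iterating, every window $l\equiv i$ is open in some support word obtained from $w$ by swaps $s_j$ with $j\equiv i+1$. Windows $l\pm1$ of that word are cliques, and these swaps do not change their vertex sets. So $w$ has type $i+1$ modulo 2. □

**Lemma B.2.** *Suppose two insertions $u^{(i)},u^{(t)}$ of a letter $a$ are typed, with $i<t$.*

1. *If $i\ge4$ or $t\le n-3$, then $t\le i+2$.*
2. *If $t=i+2$ and $3\le i\le n-4$, then $u^{(i+1)}$ has both types.*

*Proof.* For (1), by symmetry suppose $i\ge4$ and $t\ge i+3$. The letter $a$ is adjacent to $u_{i-2},\dots,u_{i+1}$, so window $i-2$ of $u^{(t)}$ is open. Its windows $i-3$ and $i-1$ are therefore cliques. Windows $i-3$ and $i$ of $u^{(i)}$ have opposite parities, so one is closed. Thus $a$ is adjacent to $u_{i-3}$ or $u_{i+2}$, and either gives a 5-clique.

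For (2), $a$ is adjacent to $u_{i-2},\dots,u_{i+3}$. So window $i+1$ of $u^{(i)}$ and window $i-2$ of $u^{(i+2)}$ are open. These words have types $i$ and $i+1$ modulo 2, respectively. Finally $u^{(i+1)}=s_iu^{(i)}=s_{i+1}u^{(i+2)}$. □

**Lemma B.3.** *We can write $f=f_0+f_1$, where $f_\epsilon$ is supported on words of type $\epsilon$ and changes sign under every $s_j$ with $j\equiv\epsilon$ and $2\le j\le n-2$.*

*Proof.* Equation (1) and Lemmas B.1 and B.2 give two relations.

- If $j=4+\epsilon$ and $w,s_jw$ are both pure of type $\epsilon$, then $f(w)+f(s_jw)=0$. A third typed insertion of $w_j$ could only be at position $j-1$ or $j+2$, and then $w$ or $s_jw$ would have both types.
- If $w$ has both types, then $f(s_4w)+f(w)+f(s_5w)=0$. These are three consecutive typed insertions of $w_5$, so there is no other.

For $w$ of type $\epsilon$, define $f_\epsilon(w)=f(w)$ if $w$ is pure, and $f_\epsilon(w)=-f(s_{4+\epsilon}w)$ otherwise. In the second case $s_{4+\epsilon}w$ is pure by (O). The relations show that $f=f_0+f_1$ and that $f_\epsilon$ changes sign under $s_{4+\epsilon}$.

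Suppose $f_\epsilon$ changes sign under $s_j$, and $j+2\le n-2$. To check $s_{j+2}$ on a word $w$ of type $\epsilon$, we may replace $w$ by $s_jw$, since the swaps commute. By (O) we may thus assume that window $j+1$ is open. Then $w$ and $s_{j+2}w$ are pure, and Lemma A.2(2) applies. The step from $j$ to $j-2\ge2$ is symmetric. □

**Lemma B.4.** *If $n$ is odd and $xu$ has type 0, then $f_0(xu)=-f_1(ux)$. If $n$ is even and $xuy$ has type 0, then $f_0(xuy)=-f_1(uxy)-f_1(uyx)$. Here $x,y$ are letters. The mirror images of these identities also hold.*

*Proof.* Call the type 0 word $w$. Both sides change sign when $w$ is replaced by $s_6w$, so by (O) assume that window 3 is open. Suppose $w'=w_2\cdots w_t\,x\,w_{t+1}\cdots w_n$ is typed, with $t\ge2$.

If $t\le5$, then $x$ is adjacent to $w_4$ and $w_5$. For $t\ge3$ this holds because $w'$ is a squared path. For $t=2$ it holds because window 3 of $w'$ is open, so window 2 is a clique. Thus $x,w_2,\dots,w_5$ form a 5-clique, which is impossible.

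Hence $t\ge6$. Then window 2 of $w'$ is open, so $w'$ is pure of type 1. If $t$ is odd and $t\le n-2$, then $x$ is adjacent to the clique $w_{t-1},\dots,w_{t+2}$. If $t$ is even and $t\le n-1$, then window $t-3$ of $w'$ is closed, so $x$ is adjacent to the clique $w_{t-2},\dots,w_{t+1}$.

This leaves only $t=n$, or $t=n-1$ with $n$ even, and equation (1) gives the identities. We used only the properties stated in Lemma B.3, so the mirror argument also applies. □

### B.2 Proof of Main Results

*Proof of Theorem 3.5.* We show that the standard cycles form a basis of $Z(G)$. Since reversal pairs them, the formula for $\beta$ follows.

*Spanning for odd $n$.* Lemma B.4 and its mirror image give $f=\sum f_0(xu)(xu-ux)$. A coefficient is nonzero only if $x$ and the consecutive pairs of $u$ form a necklace. It changes sign under a swap inside any pair: use $f_1$ for the last pair and $f_0$ for the others. So $f$ is a combination of the $[x,z_B]$.

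*Spanning for even $n$.* Suppose $f_0(xuy)\ne0$. By Lemma B.4 and its mirror image, both $uxy$ and $xyu$ have type 1. So $\{x,y\}$, followed by the pairs of $u$, is a cyclic chain. Then $yux$ has type 0, and Lemma B.4 gives $f_0(yux)=f_0(xuy)$.

Thus $f_0$ is a combination of terms $xzy+yzx$ coming from cyclic chains, with $z=z_2\cdots z_m$. We have
$$[x,[y,z]]=xyz+zyx-(xzy+yzx).$$
Adding standard cycles therefore turns $f$ into a cycle $g$ that is supported on type 1 words and changes sign under $s_3,s_5,\dots,s_{n-3}$.

We claim that $g(s_1w)=-g(w)$ for $w$ of type 1. Using $s_5$ and (O), assume that window 2 is open. Move $w_1$ to a position $t\ge3$. If $t\ge5$, the new word has window 1 open. If $t\in\{3,4\}$ and the new word has type 1, then $w_1$ is adjacent to the clique $w_3,\dots,w_6$. So equation (1) has only the two claimed terms. The swap $s_{n-1}$ is symmetric, so $g$ is a combination of the $z_B$.

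*Independence.* By (O), each standard cycle of the second or third kind contains a pure type 0 word. That word occurs in no other standard cycle. The remaining cycles $z_B$ have disjoint supports. □

*Proof of Theorem 3.6.* Komlós et al. (1998) prove that, for large $N$, an $N$-vertex graph with minimum degree at least $3N/4$ contains the cube of a Hamiltonian cycle. Apply this to $G$ with a universal vertex added. Removing that vertex leaves a squared path $w$ with all windows closed. For even $n$ this gives a spanning chain, and (2) applies.

For $n=2m+1$, let $x=w_1$ and $B_i=\{w_{2i},w_{2i+1}\}$. The vertex $x$ has at most $(m-1)/2$ non-neighbors. So it is completely joined to more than half of the blocks, including $B_1$. Hence it is completely joined to $B_i$ and $B_{i+1}$ for some $i<m$, or to $B_m$, in which case put $i=m$. Then
$$f=[x,z_1\cdots z_i]\,z_{i+1}\cdots z_m\in Z(G),$$
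and $f+f^*\ne0$ because the supports are disjoint.

For sharpness, take the complete 4-partite graph with one part of size $\lfloor n/4\rfloor-1$ and the others as equal as possible. For $n=4q,\dots,4q+3$, its minimum degree is $3q-1,\,3q,\,3q+1,\,3q+1$. In each case this equals $\lceil(3n-1)/4\rceil-1$. A spanning chain or necklace contains $\lfloor n/4\rfloor$ disjoint 4-cliques, each of which would meet the small part. So $\vec\beta=0$ by Theorem 3.5. □

*Proof of Corollary 4.1.* The graph $F[K_2]$ is $K_5$-free, and each 4-clique is a union of two twin pairs. An inner block of a chain is the intersection of two 4-cliques, so it is a twin pair. The end blocks are then twin pairs too. Thus spanning chains correspond to directed Hamiltonian paths of $F$. Each Hamiltonian cycle gives $2m$ cyclic chains, and the formula follows.

Theorem 3.5 puts nonvanishing in NP. Detecting and counting Hamiltonian cycles in digraphs are NP-hard and #P-hard (Karp, 1972; Valiant, 1979). Given a digraph, split one vertex into a source and a sink. Replace each vertex $v$ by a path $v_1v_2v_3v_4$, and each arc $uv$ by an edge $u_4v_1$. The resulting graph $F$ is bipartite and has no Hamiltonian cycle. Its Hamiltonian paths correspond bijectively to the original Hamiltonian cycles. □

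## C RANDOM GRAPHS

### C.1 The Top Betti Number

**Proposition C.1.** *For fixed $\eta>0$, whp $G(n,(1+\eta)p_*)$ has a spanning chain if $n$ is even, and a spanning necklace if $n$ is odd.*

We prove this in C.2.

*Proof of Theorem 3.7.* Put $d=n-2-2r$. There are $\binom{n-2-r}{r}\le\binom nd$ ways to choose $r$ nonconsecutive open windows. Each choice requires $5n/2-5+d/2$ edges. Theorem 3.3 gives
$$\mathbb E\,\vec\beta\le n!\sum_d\binom nd p^{5n/2-5+d/2}\,2^{-(n-2-d)/2}\le 2p^{-5}\,n!\,(p^5/2)^{n/2}\,(1+\sqrt{2p})^n .$$
For $1/n\le p=o(1)$, the right side is $(p/p_*)^{5n/2}e^{o(n)}$. Markov's inequality gives the upper bound in (2). It also gives (1), since $Z(G)$ only grows when edges are added.

For the lower bound, fix $0<\eta<\varepsilon$ and let $p_0=(1+\eta)p_*$. Let $X$ be $c(G)$ or $\nu(G)$, according to parity. Keep each edge independently with probability $p_0/p$. Each spanning chain or necklace survives with probability at most $(p_0/p)^{5n/2-4}$.

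If $X\le\frac12(p/p_0)^{5n/2-4}$, then none survives with conditional probability at least $1/2$. By Proposition C.1, this inequality therefore fails whp. Apply the bounds (2) of Appendix A.3 and let $\eta\to0$. □

### C.2 Proof of Proposition C.1

We use the following theorem of Frankston et al. (2021). Suppose a random subset $M$ of a finite set $X$ satisfies $\Pr(S\subseteq M)\le q^{|S|}$ for all $S$. Then a binomial random subset of density $Kq\log|X|$ contains a possible value of $M$ with probability at least $1/2$, where $K$ is absolute.

Let $G_1=G(n,p)$ with $p=(1+\eta)p_*$. Since $\eta$ is arbitrary, it suffices to complete $G_1$ using an independent random graph of density $o(p)$. Constants $C,C_0,C_1$ depend only on $\eta$, and $C$ may change between occurrences.

**Step 1: the template.** For a connected graph $J$ with $v\ge2$ vertices and $|J|$ edges, let $d(J)=5v-2|J|$. If $J$ lies in the two-way infinite chain, which is 5-regular, then
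$$d(J)\ge8.\tag{3}$$
For a single block this is an equality. Otherwise consider the leftmost block that $J$ meets. If both its vertices are present, they miss four edges to the left. If only one is, it misses three edges, and a vertex of the next block misses an edge to the absent partner. The right end contributes four more.

Let $m=\lfloor n/2\rfloor$ and $k=\lceil n/\log^2n\rceil$. Let $T^+$ consist of $k$ disjoint chains of nearly equal lengths, with $m$ blocks in total. For odd $n$, add an isolated vertex and regard it as a block. This vertex and all end blocks are *pinned*. Let $T$ be $T^+$ without the edges inside end blocks. It has $N=n-O(k)$ unpinned vertices.

**Step 2: overlaps.** Let $\pi$ be a uniform permutation of $V(T)$ fixing the pinned vertices. We claim that, for some $C_0$,
$$\sum_{I}\Pr(\pi(I)\subseteq T)\,p^{-|I|}\le e^{-k},\tag{4}$$
where $I$ ranges over subgraphs of $T$ with more than $C_0k$ vertices, none isolated.

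Consider a connected $J\subseteq T$ with $v\ge2$ vertices, $h$ of them pinned, and $d=d(J)$. At most $\binom{5v}{d}$ such graphs contain a given vertex, since a breadth-first search encodes $J$ by $5v$ bits with $d$ zeros.

Call a block *full* if both its vertices have degree five in $J$. The graph $J$ meets at most $d$ other blocks, and the full blocks form at most $d$ runs. Only an edge inside a block has four common neighbors, so an embedding $J\to T$ maps full blocks onto blocks. Once one vertex of a run of $\ell$ full blocks is placed, the run has at most $2^\ell$ placements.

Place the runs and the remaining vertices in a connected order. This shows that at most $5^{3d}2^{v/2}$ embeddings have a prescribed image for one vertex.

A specified placement of $j$ unpinned vertices has probability at most $(e/N)^j$. Define $\theta>1$ by $\theta^8=(1+\eta)^{5/2}$, and note that $p^{-|J|}=p^{-5v/2}p^{d/2}$. A summand in (4) is then at most the product, over the components $J$ of $I$, of
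$$\omega(J)=n^{\max(h,1)}\big((1+o(1))\theta^{-8}\big)^v\,(Cn^{-1/5})^d .$$

We sum $\theta^v\omega(J)$, using $\binom{5v}{d}\le\theta^{5v}(\theta-1)^{-d}$. The sums over $v$ and $d$ are geometric.

- If $h=0$, there are at most $n$ starting vertices and $d\ge8$. The total is $O(n^{2/5})$.
- Suppose $J$ meets exactly one pinned block. Then $d\ge5h$ by (3), applied after restoring the missing edge when $h=2$. There are $4k$ starting vertices, so the total is $O(k)$.
- If $J$ meets two pinned blocks, then $v\ge\lfloor m/k\rfloor$, so $n^h\le n^4\le\theta^{v/2}$. The total is again $O(k)$.

The left side of (4) is therefore at most $\theta^{-C_0k}\exp\big(\sum_J\theta^{v}\omega(J)\big)=\theta^{-C_0k}e^{O(k)}$. This proves (4) for large $C_0$.

**Step 3: planting.** This step follows the planting argument of Mossel et al. (2022). Let $\phi:V(T)\to[n]$ be a uniform bijection independent of $G_1$. Call $\phi$ *good* if some bijection $\psi$ agrees with it on the pinned vertices and satisfies:

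- $\psi(T)\subseteq G_1\cup\phi(T)$;
- $\psi(T)\cap\phi(T)$ has at most $C_0k$ nonisolated vertices.

Condition on the pinned values. Let $Y(G)$ count the bijections $\psi$ with those values and $\psi(T)\subseteq G$, and put $\mu=N!\,p^{|T|}$. The law of $G_1\cup\phi(T)$ has density $Y/\mu$ with respect to $G(n,p)$. Hence $Y(G_1\cup\phi(T))>\mu/n$ with probability at least $1-1/n$.

By (4), the expected number of these $\psi$ with too large an overlap is at most $\mu e^{-k}$. So $\phi$ is good whp. In particular, whp $G_1$ makes at least half of all $\phi$ good. Fix such a $G_1$, and fix one $\psi$ for each good $\phi$.

**Step 4: reassembly.** Call a block of $\psi(T^+)$ *anchored* if it is pinned or is full in $\psi(T)\cap\phi(T)$. There are at most $C_1k$ anchored blocks, and each is also a block of $\phi(T^+)$. Every other block is incident with an edge of $\psi(T)\setminus\phi(T)\subseteq G_1$.

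Cut the chains between every two consecutive anchored blocks. Each resulting segment is either a single anchored block (*short*), or has anchored ends and no two consecutive anchored blocks (*long*). Only $o(k)$ chains are entirely anchored, so there are $g\ge k/2$ long segments.

Let $D=\lceil2C_1\rceil$ and take $g(D+1)$ sites on a circle. Assign the long segments uniformly to every $(D+1)$-th site. Independently, inject the short segments uniformly into the other sites. Join the last block of each segment completely to the first block of the next, and call these pairs of blocks *junctions*.

The resulting graph $R$ contains a spanning chain or necklace. Put
$$M=E(R)\setminus\big(\psi(T)\setminus\phi(T)\big).$$
Then $R\subseteq G_1\cup M$, and each edge of $M$ lies in $\phi(T^+)$ or in a junction.

**Step 5: $M$ is sparse.** Among any $D+3$ consecutive blocks of $R$, one is not anchored. A subgraph of $M$ meeting that block has a vertex of degree less than five there. Hence a connected $S\subseteq M$ with $v\ge2$ vertices has $d(S)\ge v/L-1$, where $L=2D+6$.

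Also $d(S)\ge8$. This follows from (3) if $S$ misses a block, and from the preceding bound otherwise. Averaging the two bounds with weights $1/3$ and $2/3$ gives $d(S)\ge5+v/(3L)$. So, with $\gamma=1/(6L)$,
$$|S|\le(5/2-\gamma)(v-1).\tag{5}$$

**Step 6: $M$ is spread.** Given a good $\phi$, any $t$ specified pairs of blocks are all junctions with probability at most $(C/k)^t$. To see this, orient the pairs in one of $2^t$ ways. Each pair then demands that one segment follow another.

If the demands form disjoint paths on $j\le2t$ segments, at most $(g(D+1))^{j-t}(D+1)^t$ assignments of sites satisfy them. Each has probability at most $(e/g)^j$, which gives the bound. The only other feasible case is a cycle through all segments. There $t\ge k/2$, so dropping one demand only changes $C$.

Now let $F$ be a forest on a subset of $[n]$, with $\ell$ edges and $v\le2\ell$ vertices, none isolated. An injection $\iota:V(F)\to V(T)$ equals $\phi^{-1}$ on $V(F)$ with probability at most $(e/n)^v$. Let $t(\iota)$ count the pairs of blocks joined by edges of $\iota(F)\setminus T^+$. If $F\subseteq M$, all these pairs become junctions, so each block lies in at most two of them.

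Build $\iota$ outward from the $v-\ell$ roots of $F$. Each further vertex has at most five positions adjacent in $T^+$ to its parent, at most four using an earlier pair, and at most $n$ creating a new pair. Therefore
$$\Pr(\phi\text{ good},\,F\subseteq M)\le(e/n)^v\,n^{v-\ell}\,(9+Cn/k)^\ell\le(C\log^2n/n)^\ell .$$

Condition on $\phi$ being good, which costs a factor of at most two. By (5), any edge set $S$ that can lie in $M$ has a spanning forest with at least $|S|/(5/2-\gamma)$ edges. Thus $\Pr(S\subseteq M)\le q^{|S|}$, where
$$q=(C\log^2n/n)^{1/(5/2-\gamma)}.$$

Apply the theorem of Frankston et al. to $\lceil\log n\rceil$ independent random graphs. Their union has density $O(q\log^2n)=o(p)$ and whp contains a possible value of $M$. Together with $G_1$, it contains the corresponding $R$. □
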